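# Recovering Both Players' Strategies from a Single Recovery Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe methods for resolving a subtree of a zero-sum game build two recovery games, one for each player. We determine what is lost by building only one. The best single game turns an $\varepsilon$-equilibrium into a $\Theta(\sqrt{\varepsilon})$-equilibrium in the worst case. With $K$ subtrees solved independently, the bound becomes $\Theta(\min(1,\sqrt{K\varepsilon}))$. Even with exact data and an exact solver, there is a six-leaf game for which no finite recovery game serves both players. For strictly complementary equilibria, however, one game suffices: we freeze some of the actions on the path to the subtree, and the correct choices correspond to the bases of a matroid. The rank of this matroid is all that must be remembered about the subtree, and in the worst case no less will do.

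## Introduction

This paper asks whether one recovery game can do the work of two. Jackson (2014) compares approaches to decomposition on the recovery problem, in which the part of an equilibrium inside one subtree has been erased and must be rebuilt. The standard approach solves one small game and may return highly exploitable strategies. Jackson's approach solves one small game per player, and he notes that this roughly doubles the computation.

Strategy grafting (Waugh, Bard, and Bowling 2009) and CFR-D (Burch, Johanson, and Bowling 2014) also protect one player at a time. So do their successors (Moravčík et al. 2016; Brown and Sandholm 2017; Kubíček, Lisý, and Sandholm 2026a). One might expect that a more careful design would protect both. To our knowledge, the question has not been studied.

We give lower bounds for every finite game that can be built around one copy of the subtree, and constructions that match them. The difficulty is that two strategies taken from one equilibrium must be best responses to each other, while two safe strategies need not be.

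## Extensive Games

All games are finite, two-player and zero-sum, with perfect recall. Player 1 maximizes the payoff $u$. In the full game $\Gamma$ we assume $|u|\le1$, and we write $Z$ for the terminal histories.

We represent strategies by realization plans (von Stengel 1996). Thus $x(h)$, $y(h)$ and $\pi_c(h)$ are the products of the probabilities of player 1, player 2 and chance on the way to $h$. A player's plans form a polytope, with one coordinate for each sequence of his own actions.

**Definition 1.** *The **gap** of a profile $(x,y)$ is $\max_{x'}u(x',y)-\min_{y'}u(x,y')$. An **$\varepsilon$-equilibrium** is a profile with gap at most $\varepsilon$.*

The gap is the sum of the two players' exploitabilities.

**Definition 2.** *An equilibrium $(x,y)$ is **strictly complementary** if every best response to $y$ has its support inside that of $x$, and every best response to $x$ has its support inside that of $y$.*

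## Recovery Problem

A *subtree* $T$ is a set of histories closed under descendants and under information sets. Its *roots* $R$ are its minimal histories. The *path* $P$ is the smallest set that contains the proper prefixes of the roots and is closed under prefixes and information sets. The *off-path* histories $O$ are the children of histories in $P$ that lie in neither $P$ nor $T$. We call the members of $R\cup O$ *exits*. Every play passes through exactly one exit.

We start from a profile $\sigma$, the *blueprint*, with plans $x^\circ,y^\circ$, and seek new strategies in $T$.

**Definition 3.** *A **recovery game** is any game containing $T$ as a subtree, with the same moves, chance probabilities, information sets and payoffs from the roots onward. Its part outside $T$ is the **gadget**. The **expansion** of a profile of the recovery game is the profile of $\Gamma$ that follows it in $T$ and follows $\sigma$ elsewhere.*

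In a single-game method, both players' strategies come from the expansion of one profile. As in Jackson's treatment, the solver is unspecified. A guarantee at solver accuracy $\eta$ must therefore hold for every $\eta$-equilibrium of the recovery game.

A *counterfactual best response* to $\sigma_2$ maximizes counterfactual value at every information set of player 1, and is found by backward induction. Let $\upsilon_1(h)$ be its expected payoff against $\sigma_2$ from $h$ onward. By construction, for any subtree $S$ and any plan $x$,

$$\sum_{z\in S\cap Z}\pi_c(z)x(z)y^\circ(z)u(z)\le\sum_{h\text{ a root of }S}\pi_c(h)x(h)y^\circ(h)\upsilon_1(h),\tag{1}$$

with equality if $x$ follows that response in $S$. Define $\upsilon_2$ likewise for player 2, for whom the inequality is reversed.

Jackson uses the values of $\sigma$ against itself. We use best-response values, as Burch, Johanson, and Bowling do, because an equilibrium strategy may play badly at information sets that it never reaches.

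## Approaches to Decomposition

Several earlier approaches can be viewed as restrictions of one game. Let $X$ and $Y$ be the players' plans on $P\cup T$. Given functions $w_1,w_2$ from exits to $[-1,1]$, the *open game* has payoff

$$U(x,y)=A(x,y)+f_1(x)+f_2(y),$$

where

$$A(x,y)=\sum_{z\in T\cap Z}\pi_c(z)x(z)y(z)u(z),$$

$$f_1(x)=\sum_{h\in R\cup O}\pi_c(h)x(h)y^\circ(h)w_1(h),\qquad f_2(y)=\sum_{h\in R\cup O}\pi_c(h)x^\circ(h)y(h)w_2(h).$$

We use two choices of $w_i$:

- *Off-path values:* $w_i=\upsilon_i$ on $O$ and $w_i=0$ on $R$. These can be computed after the strategies in $T$ have been erased.
- *Root values:* $w_i=-\upsilon_i$ on $R$ and $w_i=0$ on $O$. These must be saved beforehand.

### Standard Approach

Freezing both players to $\sigma$ on the path gives the standard approach. It fails even on rock-paper-scissors, where every strategy of the second player is optimal against a frozen uniform first player (Ganzfried and Sandholm 2013).

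### One Game Per Player

Freezing only player $i$ gives Jackson's game for that player when we use off-path values. With root values it gives a variant of the CFR-D game. The blueprint remains available to player $i$, so an $\eta$-equilibrium lowers his guaranteed payoff by at most $\eta$. Two such games turn an $\varepsilon$-equilibrium into an $(\varepsilon+2\eta)$-equilibrium.

Theorem 1, in the first appendix, shows that no single game has this property. In the worst case, every recovery game admits a gap of at least $\frac12\max(\sqrt\varepsilon,\sqrt\eta)$ for small $\varepsilon$ and $\eta$. This holds even if its designer knows the erased strategies. When $\varepsilon=\eta=0$, the gap still cannot be guaranteed to vanish.

## Our Approach

### Application To The Recovery Problem

We leave both players free on the path, and let each pay a fee to bet that the other has departed from the blueprint. Small departures are then free, which forces each player to defend against all of them. Large departures are expensive, which keeps play on the path close to $\sigma$.

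Fix $\delta\in(0,1]$. In the *audited game*, chance selects one of five equally likely branches.

1. The path and $T$ are played as in $\Gamma$. Histories in $O$ pay zero.
2. The path is played with chance following $\sigma_2$ in place of player 2. Exit $h$ pays $w_1(h)$.
3. The path is played with chance following $\sigma_1$ in place of player 1. Exit $h$ pays $w_2(h)$.
4. Player 2 may decline, for payoff zero, or audit. In an audit, a hidden fair coin $\omega\in\{1,-1\}$ is tossed and the path is played. Player 1 makes his own moves if $\omega=1$, and chance follows $\sigma_1$ for him otherwise. Player 2 then sees the exit and names $s\in\{1,-1\}$. The payoff is $4\delta-4\omega s$.
5. Player 1 may audit player 2 in the same way, with payoff $4\omega s-4\delta$.

An auditor moves at new copies of his information sets. Every other move on the path is made at the original information set, so the mover does not know the branch. The game has perfect recall and contains one copy of $T$ and seven copies of the path.

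Theorem 2, in the second appendix, bounds the gap of the expansion by $6\sqrt{\varepsilon+5\eta}$ for a suitable $\delta$. It needs only off-path values, and the constant is independent of the game.

### Decomposition

Decomposition resolves many disjoint subtrees $T_1,\dots,T_K$ on separate machines. Call a method *local* if its work on $T_k$ does not read the payoffs inside the other subtrees. It may use everything else, including the whole blueprint and the counterfactual best-response value of every sequence entering every subtree. It may also randomize.

CFR-D's resolving step is local, and with two exact solves per subtree it never increases the gap. Theorem 3, in the third appendix, shows that the best local single-game guarantee is $\Theta(\min(1,\sqrt{K\varepsilon}))$. In particular, a blueprint with gap $1/(8K)$ can become a profile with gap $1/12$, although every recovery game is solved exactly.

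Independence is responsible for the factor $\sqrt K$. The union of the $T_k$ is itself a subtree, and solving it jointly gives $O(\sqrt\varepsilon)$.

### Exact Recovery

Now let $\sigma$ be an equilibrium, and use off-path values. At each information set on the path, list the actions whose sequences have positive probability under $\sigma$, and omit one of them if there are any. Let $E_i$ be the listed actions of player $i$, and let $E=E_1\cup E_2$.

For $F\subseteq E$, write $F_i=F\cap E_i$. Let $\Gamma_F$ be the open game with the actions of $F$ frozen at their blueprint probabilities. It is realized by branches 1–3 above: chance plays each frozen action with its probability, and otherwise the player chooses among the rest. If $\sigma$ is completely mixed on the path, $\Gamma_E$ is the standard approach, and $\Gamma_{E_1}$ and $\Gamma_{E_2}$ are Jackson's games.

**Definition 4.** *The set $F$ is **exact** if every equilibrium of $\Gamma_F$ agrees with $(x^\circ,y^\circ)$ on the path and expands to an equilibrium of $\Gamma$. The instance is **regular** if the open game has a strictly complementary equilibrium that agrees with $(x^\circ,y^\circ)$ on the path.*

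In any game, an equilibrium in the relative interior of the equilibrium set is regular at every subtree.

Theorem 4, in the fourth appendix, shows that an exact set exists if and only if the instance is regular. In that case the sets $F_1\cup(E_2\setminus F_2)$, for exact $F$, are the bases of a linear matroid. Hence all exact sets have the same *index*

$$\iota=|F_1|-|F_2|.$$

Rock-paper-scissors has index zero, whereas the standard approach freezes two actions of the first player and none of the second. Given a strictly complementary blueprint, Gaussian elimination finds an exact set, which can be saved at one bit per path action.

Theorem 5, in the fifth appendix, shows that saving $\iota$ alone is enough if the gadget may contain random side bets. Without it, the best worst-case probability of building a correct gadget is exactly $1/(|E|+1)$, the probability of guessing $\iota$.

### Comparison to Earlier Work

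The closest single-solve methods use regularization. Sokota et al. (2023) show that a regularized equilibrium can be recovered for both players, because it is unique in every subgame. Their result concerns equilibria of the modified payoffs.

Kubíček, Lisý, and Sandholm (2026b) regularize toward the old strategy and obtain an $\varepsilon+O(\sqrt\varepsilon)$ bound at a fixed regularization weight. That method needs the strategy that the recovery problem erases. They also note that, when it is applied to a subgame, the bound does not extend to the full game. Theorems 2 and 3 bound the gap in the full game.

For three or more players, Li and Huang (2026) observe that one distribution over roots cannot serve all opponents of the resolver. Our obstruction occurs with two players and covers every gadget.

Several ingredients are borrowed. The square-root tradeoff is a game version of the one in the theorem of Brøndsted and Rockafellar (1965). Mixing a fixed strategy with a free one recalls restricted Nash responses (Johanson, Zinkevich, and Bowling 2007). The auditor acts like the discriminator of Goodfellow et al. (2014). The index adapts the dimension relation for optimal strategies of Bohnenblust, Karlin, and Shapley (1950).

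## Results

The table gives worst-case guarantees on the gap of the expansion.

| Setting | Two games per subtree | Best single game per subtree |
|---|---|---|
| One subtree, $0<\varepsilon+\eta\le 1$ | $\varepsilon+2\eta$ | $\Theta(\sqrt{\varepsilon+\eta})$ |
| $K$ subtrees, local, $\eta=0<\varepsilon$ | $\varepsilon$ | $\Theta(\min(1,\sqrt{K\varepsilon}))$ |
| $\varepsilon=\eta=0$ | $0$ | arbitrarily small, but not $0$ |
| $\varepsilon=\eta=0$, regular, index known | $0$ | $0$ |

The lower bounds apply to games that leave the payoffs in $T$ unchanged. Some such restriction is needed, since a designer who knew the answer could otherwise pay the players to use it. They are not lower bounds on running time. The example for $K$ subtrees uses hidden actions, and we have not determined the dependence on $K$ when all actions are public.

## Appendix One: Lower Bounds for One Subtree

We use the following classical fact (Bohnenblust, Karlin, and Shapley 1950; Goldman and Tucker 1956). In a matrix game, a pure strategy that is a best response to every optimal strategy of the opponent has positive probability in some optimal strategy.

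**Lemma 1.** *Consider a biaffine zero-sum game on two polytopes of nonnegative vectors. If $x$ and $y$ lie in the relative interiors of the optimal sets, then $(x,y)$ is strictly complementary.*

*Proof.* Let a vertex $v$ be a best response to $y$. On player 2's optimal set, the payoff of $v$ is at most the value. It equals the value at the relative interior point $y$, and hence throughout the set. Apply the classical fact to the matrix game on vertices: $v$ has positive weight in some optimal $x'$. The support of $x'$ lies in that of $x$, since $x$ is a relative interior point. Every best response is a mixture of such vertices. Player 2 is symmetric. □

The *coin game* has a parameter $t\in[0,\frac12]$. Player 1 privately *waits* or *commits*, and these two histories are the roots of $T$. After waiting he sets a coin to heads or tails. After committing, the coin shows tails and he receives a bonus $t$. Player 2, having seen nothing, guesses the coin. Player 1 loses $\frac12$ if the guess is right and wins $\frac12$ otherwise.

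Let $p$ be the probability of tails after waiting. Let $\theta$ be the probability of guessing tails minus that of guessing heads. Apart from the bonus, heads is worth $\theta/2$ and tails is worth $-\theta/2$.

The blueprint waits with probability $\frac12+t$, and has $p=t/(\frac12+t)$ and $\theta=t$. Against the expansion of an arbitrary $(p,\theta)$, the best responses of players 1 and 2 yield, respectively,

$$\frac t2+\frac{|\theta-t|}2\qquad\text{and}\qquad\frac t2-t^2-\Big|t-\big(\tfrac12+t\big)p\Big|.\tag{2}$$

The blueprint therefore has gap $t^2$.

Call $(p,\theta)$ *rational* if player 1's choice after waiting is optimal against $\theta$. A rational pair has $p=0$ or $\theta\le0$. In any recovery game, an equilibrium is rational if it reaches the waiting root $h$ with positive probability. Every sequential equilibrium is also rational.

If $h$ is not reached, then $\pi_c(h)x(h)=0$ or $y(h)=0$. In the first case $p$ can be changed freely without affecting the gap in the recovery game, and in the second case $\theta$ can. Choosing an optimal $p$, or $\theta=0$, shows that every recovery game has a rational equilibrium.

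**Theorem 1.** *Take any recovery game for the coin game.*

*(a) If $t=\sqrt\varepsilon$, every rational equilibrium expands to a profile with gap at least $\sqrt\varepsilon/2$.*

*(b) If $t=0$ and $0<\eta\le1$, some $\eta$-equilibrium expands to a profile with gap at least $\sqrt\eta/2$.*

*(c) If $t=0$, some equilibrium expands to a profile with positive gap.*

*Proof.* (a) By (2), $p=0$ gives gap at least $t$, and $\theta\le0$ gives gap at least $t/2$.

(b) When $t=0$, the expansion has gap $(|\theta|+p)/2$. Put $\rho=\sqrt\eta$. Add a third action after waiting, which shows tails with probability $\rho$ and pays a bonus $\rho^2$. Take an equilibrium of this modified game, with value $V'$, and replace the new action by the corresponding mixture of heads and tails. In the unmodified recovery game, player 2 then concedes at most $V'$ and player 1 guarantees at least $V'-\eta$. So we have an $\eta$-equilibrium.

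If it does not reach the waiting root, we may set $p=1$ or $\theta=1$. Otherwise, observe that the new action is worth $\rho(\rho-\theta)$ more than heads. Either $\theta\ge\rho$, or heads is unused in the modified game and $p\ge\rho$. In every case the gap is at least $\rho/2$.

(c) Suppose every equilibrium has $p=\theta=0$. Then every equilibrium reaches the waiting root. Take a strictly complementary one, by Lemma 1. Since $\theta=0$, switching to tails after waiting is also a best response. It uses a sequence outside player 1's support, a contradiction. □

## Appendix Two: Proof for the Audited Game

Write $\operatorname{gap}_U$ for the gap in the open game. Given a profile with plans $(x,y)$ on $P\cup T$, let $(\hat x,\hat y)$ follow $\sigma$ on the path and that profile in $T$.

**Lemma 2.** *Let $\gamma=\operatorname{gap}_U(x^\circ,y^\circ)$. Every $\eta$-equilibrium of the audited game satisfies*

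$$\operatorname{gap}_U(\hat x,\hat y)\le8\delta+\frac{\gamma+5\eta}{\delta}.$$

*Proof.* Define

$$D_1(x)=\max_{y'\in Y}\sum_{h\in R\cup O}\pi_c(h)y'(h)\,|x(h)-x^\circ(h)|,$$

and define $D_2(y)$ symmetrically. Both are at most 2, since the exit probabilities of any profile sum to one.

An audit with path plan $y'$ and guesses $s(h)$ has expected payoff

$$4\delta-2\sum_h\pi_c(h)y'(h)s(h)\big(x(h)-x^\circ(h)\big).$$

So player 2's best play in branch 4 yields $-q_1(x)$, and player 1's best play in branch 5 yields $q_2(y)$, where $q_i=\max(0,2D_i-4\delta)$. The payoffs of branches 1–3 sum to $U$.

Let $x'$ and $y'$ be best responses to $y$ and $x$ in the open game. Put

$$x_\delta=(1-\delta)x^\circ+\delta x',\qquad y_\delta=(1-\delta)y^\circ+\delta y'.$$

Then $D_1(x_\delta)\le2\delta$, so $q_1(x_\delta)=0$. Likewise $q_2(y_\delta)=0$. Each player can deviate to this plan while auditing optimally. Hence

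$$\begin{aligned}5\eta&\ge U(x_\delta,y)+q_2(y)-U(x,y_\delta)+q_1(x)\\&=(1-\delta)\big(U(x^\circ,y)-U(x,y^\circ)\big)+\delta\operatorname{gap}_U(x,y)+q_1(x)+q_2(y)\\&\ge-\gamma+\delta\big(\operatorname{gap}_U(x,y)+q_1(x)+q_2(y)\big).\end{aligned}\tag{3}$$

The plans $x$ and $\hat x$ have the same behavior in $T$. Replacing one by the other changes $A$ by at most $D_1(x)$ against any opponent, and changes $f_1$ by at most $D_1(x)$. Player 2 is symmetric. Therefore

$$\begin{aligned}\operatorname{gap}_U(\hat x,\hat y)&\le\operatorname{gap}_U(x,y)+2D_1(x)+2D_2(y)\\&\le\operatorname{gap}_U(x,y)+q_1(x)+q_2(y)+8\delta.\end{aligned}$$

Now apply (3). □

To return to the full game, define

$$g(\hat x,\hat y)=\max_{x\in X}\big[A(x,\hat y)+f_1(x)\big]-\min_{y\in Y}\big[A(\hat x,y)+f_2(y)\big]$$

and $\kappa=f_1(x^\circ)-f_2(y^\circ)$. For plans that follow $\sigma$ on the path,

$$g(\hat x,\hat y)=\operatorname{gap}_U(\hat x,\hat y)+\kappa.\tag{4}$$

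**Theorem 2.** *Let $\sigma$ be an $\varepsilon$-equilibrium. With off-path values, every $\eta$-equilibrium of the audited game expands to a profile with gap at most $8\delta+(\varepsilon+5\eta)/\delta$. If $0<\varepsilon+5\eta\le8$, choosing $\delta=\sqrt{(\varepsilon+5\eta)/8}$ makes this less than $6\sqrt{\varepsilon+5\eta}$.*

*Proof.* The histories outside $P\cup T$ form a subtree with roots $O$. Applying (1) to it shows that $g(\hat x,\hat y)$ is exactly the gap of the expansion. It also shows that the blueprint's payoff from that subtree lies between $f_2(y^\circ)$ and $f_1(x^\circ)$, so $\kappa\ge0$.

By (4), $\gamma\le\varepsilon-\kappa$. Lemma 2 now gives

$$g(\hat x,\hat y)\le\kappa+8\delta+\frac{\varepsilon-\kappa+5\eta}\delta\le8\delta+\frac{\varepsilon+5\eta}\delta.\qquad\square$$

This audited game does not depend on $\sigma$ inside $T$. We may therefore take $\varepsilon$ to be the smallest gap attainable by changing $\sigma$ in $T$ alone.

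## Appendix Three: Many Subtrees

**Theorem 3.** *(a) Let $\sigma$ be an $\varepsilon$-equilibrium and let $T_1,\dots,T_K$ be disjoint subtrees. Solve the audited game with root values for each $T_k$ to gap $\eta_k$, and put $\eta=\sum_k\eta_k$. The joint expansion has gap at most*

$$\varepsilon+8K\delta+(\varepsilon+5\eta)/\delta.$$

*If $0<\varepsilon+5\eta\le8K$, the best $\delta$ makes this less than $\varepsilon+6\sqrt{K(\varepsilon+5\eta)}$.*

*(b) Let $0<\varepsilon\le1/(8K)$. For every local single-game method, there is an instance with $K$ subtrees and blueprint gap $\varepsilon$ on which exact equilibria of its recovery games give expected gap at least $\sqrt{2K\varepsilon}/6$. The bound also holds if the method selects sequential equilibria locally.*

*Proof.* (a) Subscripts $k$ refer to the open game of $T_k$. By (1), $g_k(x^\circ,y^\circ)=0$. So (4) gives $\kappa_k=-\gamma_k\le0$, and

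$$\gamma_k=\sum_{h\in R_k}\pi_c(h)x^\circ(h)y^\circ(h)\big(\upsilon_1(h)-\upsilon_2(h)\big).$$

Thus $\sum_k\gamma_k$ is the sum of the players' gains from deviating to counterfactual best responses inside the subtrees. It is at most $\varepsilon$.

Let $x$ be any full-game plan, and let $u_0(x)$ be its payoff against $\sigma_2$ from leaves outside the subtrees. Against the expansion it earns

$$\Big[u_0(x)-\sum_kf_{1,k}(x)\Big]+\sum_k\big[A_k(x,\hat y_k)+f_{1,k}(x)\big].$$

By (1), the first bracket is the payoff against $\sigma_2$ of following $x$ outside the subtrees and the counterfactual best response inside them. It is at most the best-response value against $\sigma_2$. Player 2 is symmetric, so the new gap is at most $\varepsilon+\sum_kg_k(\hat x_k,\hat y_k)$. Lemma 2 and (4) bound the $k$th term by $8\delta+(\gamma_k+5\eta_k)/\delta$. Summing proves the claim.

(b) Put $t=\sqrt{2K\varepsilon}\le\frac12$. The players privately choose $\alpha$ and $\beta$ in $\mathbb Z_K$, respectively. A hidden fair coin makes the play *live* or *dead*. In a live play, $k=\alpha+\beta$ is announced. In a dead play, a uniformly random $k$ is announced. Player 1 then privately waits or commits, and play enters $T_k$. A dead play ends there, and a live play continues as in the coin game.

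Each $T_k$ has a *marked pair* $(\alpha_k,\beta_k)$ with sum $k$. Its payoffs are:

- the coin game's payoff minus $t/2$, in a live play of the marked pair;
- $t^2$, in a dead play with $\beta=\beta_k$;
- zero otherwise.

The blueprint chooses $\alpha$ and $\beta$ uniformly, and then follows the coin game's blueprint.

Let $(p_k,\theta_k)$ be the new behavior at the marked pair of $T_k$. By (2), the best responses of players 1 and 2 to the expansion yield

$$\frac{t^2}{2K}+\frac1{4K}\max_\alpha\sum_{k:\,\alpha_k=\alpha}|\theta_k-t|\qquad\text{and}\qquad-\frac1{2K}\max_\beta\sum_{k:\,\beta_k=\beta}\Big|t-\big(\tfrac12+t\big)p_k\Big|.\tag{5}$$

In the second expression, the dead plays cancel the term $-t^2$ of (2). The blueprint has gap $t^2/(2K)=\varepsilon$.

Against the blueprint, the counterfactual best-response value of $T_k$ is $t^2/(2K^2)$ for every entering sequence of player 1. It is zero for every entering sequence of player 2. These values reveal nothing about the marks. So a local method's work on $T_k$ depends on no mark but its own.

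As in the first appendix, each recovery game has an equilibrium that is rational at the marked pair, and every sequential equilibrium is one. Fix a local selection of such equilibria. Let $\rho(\alpha,\beta)$ be the probability that $p_{\alpha+\beta}=0$ when $(\alpha,\beta)$ is marked. With the remaining probability, $\theta_{\alpha+\beta}\le0$.

If $\rho$ averages at least $\frac13$ over all $K^2$ pairs, some $\beta$ has $\sum_\alpha\rho(\alpha,\beta)\ge K/3$. Mark the $K$ pairs with this $\beta$, one in each subtree. The second expression in (5) then has expectation at most $-t/6$, and the first is nonnegative.

Otherwise some $\alpha$ has $\sum_\beta(1-\rho(\alpha,\beta))\ge2K/3$. Mark the $K$ pairs with this $\alpha$. The first expression then has expectation at least $t/6$, and the second is nonpositive.

In both cases the expected gap is at least $t/6$. □

## Appendix Four: Which Actions to Freeze

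Here $\sigma$ is an equilibrium and we use off-path values. In (4), applied to the blueprint, both terms on the right are nonnegative and sum to zero. So $\kappa=0$. A profile that agrees with $\sigma$ on the path therefore expands to an equilibrium exactly when it is an equilibrium of $U$. Let $W$ be the value of $U$.

**Theorem 4.** *An exact set exists if and only if the instance is regular. In that case there is a subspace $L\subseteq\mathbb R^E$ such that $F$ is exact if and only if the projection of $L$ onto the coordinates*

$$B=F_1\cup(E_2\setminus F_2)$$

*is a bijection. In particular, $|F_1|-|F_2|=\dim L-|E_2|$ for every exact $F$. The instance is regular whenever the blueprint's plans lie in the relative interiors of the optimal sets of $\Gamma$.*

*Proof.* We begin with the last statement. A best response to $y^\circ$ in $U$, continued off the path by the counterfactual best response, is a best response to $\sigma_2$ in $\Gamma$. Lemma 1 places its support inside that of $x^\circ$. Player 2 is symmetric.

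*Coordinates.* Let $(x^*,y^*)$ be any equilibrium of $U$ that agrees with the blueprint on the path. Let $X_0$ and $Y_0$ be the faces of plans whose supports lie inside those of $x^*$ and $y^*$. List actions in $T$ as we did on the path, now using $(x^*,y^*)$, to obtain sets $N_1$ and $N_2$.

For $e=(I,a)\in E_1\cup N_1$, define the linear function

$$\phi_e(x)=x(I,a)-\frac{x^*(I,a)}{x^*(I)}\,x(I),$$

where $x(I)$ is the weight of the sequence leading to $I$. Do the same for player 2. Freezing $e$ imposes $\phi_e=0$. Write $X_F$ and $Y_F$ for the resulting polytopes.

On the affine hull of $X_0$, the values $\xi=\phi(x)$ can be chosen freely, and they determine $x$ from the top of the tree downward. They are thus affine coordinates. The origin $x^*$ lies in the relative interior of $X_0$. The same holds for $\zeta=\phi(y)$.

Since the relative interior point $x^*$ is a best response to $y^*$, all of $X_0$ consists of best responses to $y^*$. Similarly, all of $Y_0$ consists of best responses to $x^*$. Hence, for some matrix $M$,

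$$U(x,y)=W+\xi^\top M\zeta\quad\text{on }X_0\times Y_0.\tag{6}$$

Given any $y\in Y$, choose a vector $v$ parallel to $Y_0$ with $\phi(v)=\phi(y)$. For small $\nu>0$, set

$$y_\nu=y^*+\nu(y-y^*-v).$$

This is a plan: it is positive on the support of $y^*$ and equals $\nu y$ elsewhere. It lies in $Y_F$, since $\phi(y_\nu)=0$. Whenever $U(x,\cdot)=W$ on $Y_0$, we have

$$U(x,y_\nu)-W=\nu\big(U(x,y)-W\big).\tag{7}$$

*Exact implies regular.* Let $F$ be exact. By Lemma 1, choose $(x^*,y^*)$ strictly complementary on $X_F\times Y_F$. By exactness, it is an equilibrium of $U$ that agrees with the blueprint on the path. If $y\in Y$ is a best response to $x^*$, then so is $y_\nu\in Y_F$, by (7). Thus $y_\nu$, and hence $y$, vanishes outside the support of $y^*$. Player 1 is symmetric, so the instance is regular.

*Optimal plans of $\Gamma_F$.* From now on, suppose the instance is regular and $(x^*,y^*)$ is strictly complementary in $U$. It is an equilibrium of every $\Gamma_F$, so these games all have value $W$.

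An optimal $x$ in $\Gamma_F$ earns $W$ against $y^*$, so $x\in X_0$. By (6), $\xi^\top M\zeta\ge0$ for all small $\zeta$ that vanish on $F_2$. Thus

$$\xi_{F_1}=0\quad\text{and}\quad M^\top\xi\text{ vanishes outside }F_2.\tag{8}$$

Conversely, every sufficiently small $\xi$ satisfying (8) is optimal. It earns $W$ against the vertices of $Y_F$ that lie in $Y_0$. Against each of the finitely many other vertices, $x^*$ earns strictly more than $W$, and so does any nearby plan.

We claim that the following are equivalent:

- Every optimal $x$ of $\Gamma_F$ agrees with $x^*$ on the path and is optimal in $U$.
- Condition (8) implies $\xi_{E_1}=0$ and $M^\top\xi=0$.

The first implies the second by the converse just proved, together with (8) for $F=\varnothing$. If the second holds, an optimal $x$ agrees with $x^*$ on the path and earns $W$ on all of $Y_0$. Since $U(x,y_\nu)\ge W$, equation (7) gives $U(x,y)\ge W$ for every $y\in Y$. This proves the claim.

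*Duality.* Define

$$L=\big\{(\xi_{E_1},(M^\top\xi)_{E_2}):(M^\top\xi)_{N_2}=0\big\}.$$

The condition in the claim says that no nonzero vector of $L$ vanishes on $B$. That is, the projection onto $B$ is injective.

A vector $(a,b)$ is orthogonal to $L$ exactly when the function $a\cdot\xi_{E_1}+b\cdot(M^\top\xi)_{E_2}$ of $\xi$ equals $n\cdot(M^\top\xi)_{N_2}$ for some $n$. With $\zeta=(-b,n)$, this says $M\zeta=(a,0)$. Therefore

$$L^\perp=\big\{((M\zeta)_{E_1},-\zeta_{E_2}):(M\zeta)_{N_1}=0\big\}.\tag{9}$$

The condition for player 2 consequently says that no nonzero vector of $L^\perp$ vanishes on $(E_1\setminus F_1)\cup F_2=E\setminus B$. That is, the projection of $L$ onto $B$ is surjective.

So $F$ is exact precisely when the projection is a bijection. Such sets $B$ are the column bases of a matrix whose rows form a basis of $L$. At least one exists, and each has $\dim L$ elements. □

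## Appendix Five: What Must Be Remembered

Call a gadget *correct* for an instance if every equilibrium of the resulting recovery game expands to an equilibrium.

**Theorem 5.** *(a) For a regular instance, a random gadget that is correct with probability one can be built from the path, the blueprint on it, the off-path values and the index $\iota\in\{-|E_2|,\dots,|E_1|\}$.*

*(b) For every $m\ge2$, there are $m$ regular instances with $|E|=m-1$ such that no gadget is correct for two of them. They differ only in the payoffs inside $T$, and all their counterfactual values at the roots are zero.*

Guessing $\iota$ uniformly in (a) succeeds with probability at least $1/(|E|+1)$. By (b), no rule that ignores the payoffs in $T$ does better in the worst case, even if it knows the root values. Certain success requires $|E|+1$ distinct saved messages.

*Proof.* (a) Exchanging the players negates $\iota$, so assume $\iota\ge0$. We keep the notation of the fourth appendix. The functions $\phi_e$ for $e\in E$ depend only on the blueprint on the path.

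Draw an $|E_1|\times|E_2|$ matrix $Q$ and an $|E_1|\times\iota$ matrix $J$ with independent entries uniform in $[0,1]$. Give player 2 an additional choice $\lambda\in[-1,1]^\iota$, and use the payoff

$$U(x,y)+\phi_{E_1}(x)^\top\big(Q\,\phi_{E_2}(y)+J\lambda\big).\tag{10}$$

A positive multiple of (10) is the payoff of a recovery game. Branches 1–3 supply $U$. Each $\lambda_j$ is the mean of a sign chosen at a new information set. Each additional monomial is a product of two sequence weights, and is paid in a chance branch of its own. That branch leads the players through the information sets of the two sequences, and pays zero if either player leaves his sequence.

Consider the linear map

$$\Psi(a,b)=(b+Q^\top a,\;J^\top a)$$

from $\mathbb R^E$ to a space of dimension $|E_2|+\iota=\dim L$. The determinant of its restriction to $L$ is a polynomial in $(Q,J)$.

This polynomial is not zero. A generic linear map between these spaces is invertible on $L$ and injective on $\{0\}\times\mathbb R^{E_2}$, and a change of basis in the target puts such a map in the form $\Psi$. Hence, with probability one,

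$$L\oplus\ker\Psi=\mathbb R^E.\tag{11}$$

The added term in (10) vanishes if player 1 uses $x^*$ or player 2 uses $(y^*,0)$. These strategies therefore form an equilibrium with value $W$. By strict complementarity in $U$, all optimal plans lie in $X_0$ and $Y_0$.

If $x$ is optimal, the coefficients of $\zeta$ and $\lambda$ in (10) must vanish. This places $(\xi_{E_1},(M^\top\xi)_{E_2})$ in $L\cap\ker\Psi$, so $\xi_{E_1}=0$.

If $(y,\lambda)$ is optimal, the coefficients of $\xi$ must vanish:

$$(M\zeta)_{N_1}=0,\qquad(M\zeta)_{E_1}+Q\zeta_{E_2}+J\lambda=0.$$

The vector $((M\zeta)_{E_1},-\zeta_{E_2})$ lies in $L^\perp$ by (9). It equals $-\Psi^\top(\zeta_{E_2},\lambda)$, so it is also orthogonal to $\ker\Psi$. By (11) it is zero. Thus $\zeta_{E_2}=0$ and $J\lambda=0$.

Every optimal strategy therefore agrees with the blueprint on the path and makes the added term vanish against all replies. It is then optimal in $U$, and the gadget is correct.

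(b) Player 1 privately chooses a hand in $\{1,\dots,m\}$, uniformly under the blueprint. These $m$ histories are the roots. Chance publicly selects one of $2(m-1)$ equally likely tables, two for each $j\in\{2,\dots,m\}$. Instance $k\in\{1,\dots,m\}$ has the following payoffs.

- At *coin table* $j$, hand 1 sets a coin, choosing tails with probability $p_j$. For hand $j$, chance sets it to tails with probability $\frac34$. Player 2 guesses with bias $\theta_j$, for the usual stakes of $\frac12$. Other hands receive zero.
- At *bet table* $j$, player 2 names a sign with mean $\lambda_j$, without seeing the hand. If $j\le k$, hand 1 receives the sign and hand $j$ receives its negative. All other payoffs are zero.

By perfect recall, in any recovery game player 2 has the same sequence at all roots. Let $s$ be its weight. Let $r_i$ be the product of the reach probabilities of chance and player 1 at hand $i$. The payoff from $T$ is

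$$\frac{s}{2(m-1)}\Big[\sum_{j=2}^m\theta_j\Big(r_1\big(\tfrac12-p_j\big)-\tfrac14r_j\Big)+\sum_{j=2}^k\lambda_j(r_1-r_j)\Big].\tag{12}$$

In the full game, uniform hands with $p_j=\frac14$ and $\theta=\lambda=0$ form a completely mixed equilibrium of value zero. Take this as the blueprint. Each instance is then regular, with root values zero.

Every equilibrium with uniform hands has $p_j=\frac14$, by (12). It has $\theta=0$, since player 1 can earn a positive multiple of $\sum_j(|\theta_j|/2-\theta_j/4)$ by changing only the $p_j$. Hand $j$ then forces $\lambda_j\ge0$ for $j\le k$, and hand 1 forces the sum of these to be at most zero. Hence $\lambda_j=0$ for $j\le k$.

Suppose one gadget is correct for instances $k<l$. Let $u_k$ and $u_l$ be the payoffs of the two recovery games, and let $V$ be the value of the first. Fix an optimal $y$ for $u_k$. It has $s>0$, since otherwise $\theta$ could be changed freely, and it has $\theta=0$.

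Every optimal $x$ for $u_k$ has $p_j=\frac14$. Since $y$ is a best response to it, the coefficient of each $\theta_j$ in (12) vanishes. So $r_j=r_1$ for all $j$. Such an $x$ earns the same under $u_l$ as under $u_k$, and the value of $u_l$ is at least $V$.

We now use Hoffman's (1952) error bound in the following form. A concave piecewise linear function on a polytope falls short of its maximum by at least a positive constant times the distance to its set of maximizers. The linear function $\psi(x)=r_1-r_l$ vanishes on the optimal set of $u_k$. So there is $\mu>0$ with

$$\min_{y'}u_k(x,y')+\mu\psi(x)\le V\quad\text{for all }x.$$

By the minimax theorem, a single plan $y'$ satisfies $u_k(x,y')+\mu\psi(x)\le V$ for all $x$. For $y''=(1-\nu)y+\nu y'$, it follows that

$$u_k(x,y'')+\nu\mu\psi(x)\le V\quad\text{for all }x.$$

Let $s''$ be the weight with which $y''$ reaches the roots. For small $\nu>0$, the number $2(m-1)\nu\mu/s''$ lies in $(0,1]$. Alter $y''$ by setting $\lambda_l$ to this number and all other $\lambda_j$ with $j>k$ to zero. This leaves $u_k$ unchanged, and (12) gives

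$$u_l(x,y'')=u_k(x,y'')+\nu\mu\psi(x)\le V.$$

Thus $y''$ is optimal for $u_l$ and has $\lambda_l\ne0$. This contradicts correctness for instance $l$. □
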